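# An Accelerated Feasible Direction Subgradient Algorithm and the Price of Feasibility in Nondifferentiable Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing a maximum of sums of convex functions subject to convex constraints. We assume a feasible starting point, a bound $\Delta$ on its optimality gap and a bound $L$ on subgradients, but no differentiability or constraint qualification. We seek a feasible point at which subgradients of nearly binding functions, taken within distance $\eta$, have a convex combination of norm at most $\gamma$. Known feasible direction methods take $O(M)$ steps, where $M=\Delta/(\gamma\eta)$.

We give an algorithm, built from shortest vectors and restricted line searches, that takes $O(\eta^{-2/3})$ steps for fixed $L,\Delta,\gamma$. A variant that solves local convex subproblems exactly takes $O(M^{2/3})$ steps when $\eta$ is small enough. For $\gamma\le L/30$ and large dimension, order $M^{2/3}$ steps are necessary for every method that inspects the functions only near feasible points. If the functions may be evaluated at infeasible points, and the subgradient bound holds there too, then a number of evaluations polylogarithmic in $1/\eta$ suffices.

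## 1. Introduction

This paper determines how quickly a feasible direction method can reach an approximately stationary point of the problem

$$(P)\qquad \min_{x\in C}F(x),$$

where

$$F=\max_{1\le i\le m}f_i,\qquad f_i=\sum_{j=1}^{\ell}f_{ij},\qquad C=\{x\in\mathbb R^n: H(x)\le0\},\qquad H=\max_{1\le i\le K}h_i,$$

and all $f_{ij}$ and $h_i$ are finite and convex on $\mathbb R^n$.

Chatelon, Hearn and Lowe [4] gave a feasible direction algorithm for (P). Their main result (Theorem 4.7) says that if the iterates converge, then the limit is stationary. It requires continuously differentiable constraints and "locally finitely subdifferentiable" $f_{ij}$, and it gives no rate. Convergent methods for nondifferentiable constraints are due to Mifflin [12] and Kiwiel [9].

The closest quantitative result known to us is that of Grimmer and Jia [7], which builds on Goldstein [6] and Zhang et al. [19] and does not need convexity. In the notation of the abstract, it gives $O(M)$ feasible descent steps and, up to a logarithm, $O(ML^2/\gamma^2)$ subgradient evaluations. Jia and Grimmer [8] give polynomial bounds for weakly convex constrained problems. Renegar's method [15] produces feasible points of convex programs, but needs an interior point. Faster rates for convex stationarity are known when there are no constraints or when projection on $C$ is available [5, 10].

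The exponent $2/3$ is familiar from the ball oracle acceleration of Carmon et al. [2, 3], which derives from Monteiro and Svaiter [13]. Those schemes query at extrapolated points, which need not lie in $C$ unless one can project on it. Our algorithm borrows their coupling of two sequences. It also borrows target levels and cuts from level methods (see Lan [11]), and the passage through decreasing scales from recursive regularization [1, 5]. The additional observation is that a line search stopped early by the boundary of $C$ yields a deep cut.

We largely keep the notation of [4]. The norm is Euclidean, $N(x,\eta)$ is the closed ball of radius $\eta$ about $x$, and $B=N(0,1)$. We write $\mathrm{Nr}(S)$ for the shortest vector of a compact convex set $S$, and $\partial f(S)=\bigcup_{y\in S}\partial f(y)$. The usual rules for subgradients of sums and maxima are used freely (see [16]).

We are given $x_0\in C$ and $\eta>0$, and we put $X=\{x\in C:F(x)\le F(x_0)\}$. Two assumptions are made throughout.

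**Assumption 1.1.** A number $\Delta>0$ is known with $F\ge F(x_0)-\Delta$ on $C$.

**Assumption 1.2.** A number $\delta$ is known that bounds the norms of the subgradients of all $f_{ij}$ and $h_i$ on $C\cup(X+\eta B)$. We put $L=\ell\delta$.

Such numbers exist under the hypotheses of [4], where $X$ is compact and the subgradients are bounded on $C$.

For $x\in C$, let $R(x,\varepsilon)=\{i:f_i(x)\ge F(x)-\varepsilon\}$ and $Q(x,\mu)=\{i:h_i(x)\ge-\mu\}$, and define

$$\bar S(x,\varepsilon,\mu,\eta)=\mathrm{Conv}\Big(\bigcup_{i\in R(x,\varepsilon)}\sum_j\partial f_{ij}(N(x,\eta))\ \cup\bigcup_{i\in Q(x,\mu)}\partial h_i(N(x,\eta))\Big).$$

This enlarges the set of [4] in the manner of [6, 7], by admitting every point of $N(x,\eta)$. We write

$$S(x)=\bar S(x,2L\eta,2L\eta,\eta),\qquad \Psi(x)=-\|\mathrm{Nr}(S(x))\|.$$

For $0<\gamma\le L$, we call $x\in C$ *$\gamma$-stationary* if $\Psi(x)\ge-\gamma$. Other positive tolerances $\varepsilon,\mu$ are met by replacing $\eta$ with $\min\{\eta,\varepsilon/(2L),\mu/(2L)\}$. We keep the abbreviation $M=\Delta/(\gamma\eta)$. All constants in $O(\cdot)$ are absolute.

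A *probe* names a line $\Lambda$ and receives the set $\Lambda\cap C$, together with the restrictions of all $f_{ij}$ and $h_i$ to $(\Lambda\cap C)+2\eta B$. A *feasible direction method* is any algorithm, possibly randomized, that learns about (P) only by probes. One probe covers an exact restricted line search and the computation of $S$ at any feasible point of the line. The algorithms of [4] and [7] are of this kind.

Our results are as follows.

- **Theorem 4.4.** Shortest vectors and restricted line searches reach a $\gamma$-stationary point of $X$ in $O(1+\min\{M,(ML/\gamma)^{2/3}\})$ steps. Letting $\gamma,\eta\to0$ recovers exact stationarity in the sense of [4] at every cluster point (Corollary 4.5).
- **Theorems 4.6 and 5.1.** Suppose that $\gamma\le L/30$, $M\ge8000$ and $\Delta\ge L\eta\log^{3/2}(2L/\gamma)$. Over all dimensions, the optimal worst-case number of probes is then $\Theta(M^{2/3})$.
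- **Theorem 6.1.** If infeasible trial points are allowed and $\delta$ is valid at them, then $O((L/\gamma)^2\log^4(2+M+L/\gamma))$ evaluations of functions and single subgradients suffice.

For fixed $\gamma\le L/30$ and large dimension, staying near the feasible set is therefore exponentially more costly than leaving it.

## 2. Stationary and Nonstationary Points

Put $\Theta(z,t)=\max\{F(z)-t,\,H(z)\}$. The two results of this section adapt Theorems 2.1 and 2.2 of [4] to the enlarged set.

**Theorem 2.1.** If $x\in X$ is $\gamma$-stationary, then

$$\Theta(z,F(x))\ge-\gamma\|z-x\|-4L\eta\qquad\text{for all }z\in\mathbb R^n.$$

*Proof.* If $g\in\partial f_{ij}(y)$ with $y\in N(x,\eta)$, then

$$f_{ij}(z)\ge f_{ij}(y)+\langle g,z-y\rangle\ge f_{ij}(x)+\langle g,z-x\rangle-2\delta\eta.$$

The same holds for $h_i$. Summing over $j$ and using the definitions of $R$ and $Q$ gives $\Theta(z,F(x))\ge\langle g,z-x\rangle-4L\eta$ for every generator $g$ of $S(x)$. This extends to convex combinations. Take $g=\mathrm{Nr}(S(x))$. ∎

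Let $x\in X$ and $y\in N(x,\eta)$. An index attaining $F(y)$ lies in $R(x,2L\eta)$. If $H(y)\ge-L\eta$, an index attaining $H(y)$ lies in $Q(x,2L\eta)$. Hence

$$\partial F(y)\subset S(x),\qquad\text{and}\qquad \partial H(y)\subset S(x)\ \text{ if }H(y)\ge-L\eta.\tag{2.1}$$

When $\Psi(x)<0$, let $d(x)$ be the unit vector opposite to $\mathrm{Nr}(S(x))$. Then $\langle g,d(x)\rangle\le\Psi(x)$ for all $g\in S(x)$.

**Theorem 2.2.** Let $x\in X$ with $\Psi(x)<0$. If $w\in C$, $s\ge0$ and $\|w-x\|+s\le\eta$, then $z=w+s\,d(x)$ satisfies

$$F(z)\le F(w)+s\Psi(x),\qquad H(z)\le s\Psi(x).$$

*Proof.* For $g\in\partial F(z)\subset S(x)$ we have $F(w)\ge F(z)-s\langle g,d(x)\rangle\ge F(z)-s\Psi(x)$.

Suppose $H(z)>s\Psi(x)$. Then $H(z)\ge-L\eta$, so (2.1) applies to $\partial H(z)$. The same computation gives $H(w)\ge H(z)-s\Psi(x)>0$, which contradicts $w\in C$. ∎

## 3. The Algorithm

We state the scheme for a convex function $f$ on a convex set $Y$, since it will be used with several choices of $f$ and $Y$. Its data are a point $x_1\in Y$ and positive numbers $\gamma,\Delta,r,\beta$ with $\beta\le r$. It calls two operations, either of which may halt the run instead of returning a result.

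A **plain step** from $x\in Y$ returns $z\in Y$ with $\|z-x\|\le r$ and $f(z)\le f(x)-\gamma r$.

A **trial step** is given $x\in Y$, a target $v\in\mathbb R^n$, a weight $\theta\in(0,1]$ and a level $t$. Put

$$y=(1-\theta)x+\theta v,\qquad a=(1-\theta)f(x)+\theta t.$$

The step has one of two outcomes. A *serious* step returns $z\in Y$ with $\|z-y\|\le r$ and $f(z)\le a$. A *null* step returns a unit vector $\nu$ such that

$$\langle\nu,u-v\rangle\le-\beta/\theta\qquad\text{for all }u\in Y\text{ with }f(u)\le t.\tag{3.1}$$

The target $v$ need not be feasible.

For integers $k$, put $\rho_k=8^kr^3/\beta^2$. For $k\ge0$, put

$$\theta_k=(\beta/\rho_k)^{2/3}=4^{-k}(\beta/r)^2,\qquad p_k=\lfloor1/\theta_k\rfloor+1,\qquad \alpha_0=\gamma,\quad\alpha_{k+1}=\frac{\alpha_k}{1+2^{-k}}.$$

**Step 1.** Set $\hat x=x_1$, and let $k$ be the largest integer with $\rho_k\le\Delta/\gamma$.

**Step 2.** If $k<0$, take successive plain steps from $\hat x$ until the run halts. Otherwise set $x=v=\hat x$ and $t=f(\hat x)-\alpha_k\rho_k$.

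**Step 3 (a sweep).** Take trial steps with weight $\theta_k$ and level $t$. After a serious step, replace $x$ by $z$. After a null step, replace $v$ by the projection of $v-(\beta/\theta_k)\nu$ on $N(\hat x,\rho_k)$. Continue until there have been $p_k$ serious steps (*success*) or $p_k$ null steps (*failure*).

**Step 4.** After a success, replace $\hat x$ by $x$. After a failure, keep $\hat x$ and decrease $k$ by one. Return to Step 2.

**Algorithm A** applies the scheme to (P). To *descend from* $y\in X$ means to halt with output $y$ if $\Psi(y)\ge-\gamma$, and otherwise to return $y+\eta\,d(y)$.

Obtain $x_1$ by descending from $x_0$. Then run the scheme with

$$f=F,\qquad Y=\{x:H(x)\le-\gamma\eta\},\qquad r=\eta,\qquad\beta=\gamma\eta/L.$$

A plain step descends from $x$. A trial step moves from $x$ towards $y$ as far as feasibility allows, and distinguishes three cases.

(a) If $y\notin C$, let $y'$ be the point of $[x,y]$ with $H(y')=0$. Take $g\in\partial H(y')$ and return $\nu=g/\|g\|$.

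(b) If $y\in C$ and $F(y)>a+\gamma\eta$, take $g\in\partial F(y)$ and return $\nu=g/\|g\|$, or any unit vector if $g=0$.

(c) Otherwise descend from $y$, and return the result as a serious step.

## 4. Proof of Convergence

The definitions, together with $\prod_{k\ge0}(1+2^{-k})<5$, give

$$(\beta/\theta_k)^2=\theta_k\rho_k^2,\qquad r/\theta_k=2^{-k}\rho_k,\qquad\gamma/5<\alpha_k\le\gamma.\tag{4.1}$$

Say that a move from $x$ to $u$ is *$\alpha$-steep* if $f(x)-f(u)\ge\alpha\|u-x\|$. By the triangle inequality, a succession of $\alpha$-steep moves is $\alpha$-steep.

**Lemma 4.1.** Consider a sweep from $\hat x$ with index $k$.

(i) If it succeeds, the move from $\hat x$ to the final $x$ is $\alpha_{k+1}$-steep and lowers $f$ by more than $\alpha_k\rho_k/2$.

(ii) If it fails, every $\alpha_k$-steep move from $\hat x$ to a point of $Y$ lowers $f$ by less than $\alpha_k\rho_k$.

*Proof.* We omit the subscript $k$ from $\theta,\rho,\alpha,p$.

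(i) A serious step from $x$ to $z$ satisfies

$$f(z)-t\le(1-\theta)(f(x)-t),\qquad\|z-\hat x\|\le(1-\theta)\|x-\hat x\|+\theta\rho+r.$$

Put $\sigma=1-(1-\theta)^p$, which exceeds $1/2$. After $p$ serious steps,

$$f(\hat x)-f(x)\ge\sigma\alpha\rho,\qquad\|x-\hat x\|\le\sigma(\rho+r/\theta)=\sigma\rho(1+2^{-k}).$$

These two inequalities give (i).

(ii) Suppose that some $u\in Y\cap N(\hat x,\rho)$ has $f(u)\le t$. By (3.1) and (4.1), a null step satisfies

$$\|v-(\beta/\theta)\nu-u\|^2\le\|v-u\|^2-\theta\rho^2.$$

The projection does not increase the distance to $u$. Initially $\|v-u\|^2\le\rho^2$, so $p>1/\theta$ null steps are impossible.

Failure therefore implies $f(\hat x)-f(u)<\alpha\rho$ on $Y\cap N(\hat x,\rho)$. By convexity, $f(\hat x)-f(u)<\alpha\|u-\hat x\|$ for $u\in Y$ outside this ball. An $\alpha$-steep move must thus end in the ball, which gives (ii). ∎

**Lemma 4.2.** Suppose every point returned by a step has $f\ge f(x_1)-\Delta$. Then the scheme halts after

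$$O\Big(1+\min\Big\{\frac{\Delta}{\gamma r},\ \Big(\frac{\Delta}{\gamma\beta}\Big)^{2/3}\Big\}\Big)$$

plain and trial steps.

*Proof.* Let $J$ be the index chosen in Step 1. The first term of the minimum is the smaller one exactly when $\Delta/\gamma<\rho_0$, that is, when $J<0$. In that case only plain steps are taken, and there are at most $1+\Delta/(\gamma r)$ of them.

Let $J\ge0$. A success with index $J$ lowers $f$ by more than $\alpha_J\rho_J/2>\Delta/80$. Hence there are at most 80 sweeps with index $J$.

The sweeps with index $k<J$ begin at a point where a sweep with index $k+1$ failed. By Lemma 4.1(i), their successes combine to an $\alpha_{k+1}$-steep move. By Lemma 4.1(ii), this move lowers $f$ by less than $\alpha_{k+1}\rho_{k+1}\le8\alpha_k\rho_k$. Hence there are at most 16 sweeps with index $k$.

The plain steps begin at a point where a sweep with index $0$ failed, and they are $\alpha_0$-steep. They lower $f$ by less than $\gamma\rho_0$ in total, so there are at most $1+\rho_0/r=1+1/\theta_0$ of them.

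A sweep has at most $2p_k-1\le3/\theta_k$ steps. The numbers $1/\theta_k$ grow geometrically, so the total is $O(1/\theta_J)$. Finally, $1/\theta_J\le(\Delta/(\gamma\beta))^{2/3}$. ∎

**Lemma 4.3.** Algorithm A descends only from points of $X$, and its plain and trial steps have the properties required in Section 3.

*Proof.* By Theorem 2.2, a descent from $y\in X$ that does not halt returns $z\in Y$ with $\|z-y\|=\eta$ and $F(z)\le F(y)-\gamma\eta$. In particular, $x_1\in Y$ and $F(x_1)\le F(x_0)-\gamma\eta$.

We proceed by induction on the steps. As long as the earlier steps were valid, $x$ and $\hat x$ lie in $Y$, and $F(x)$, $F(\hat x)$, $t$ and $a$ are all at most $F(x_1)$. Plain steps are therefore valid.

In case (c), $F(y)\le a+\gamma\eta\le F(x_0)$. Thus $y\in X$, and a returned point has $F(z)\le a$.

For the other two cases, let $u\in Y$ with $F(u)\le t$.

In case (a), write $y'=x+s(v-x)$ with $0<s<\theta$. We have $g\ne0$ because $H(x)<H(y')$. The point $q=x+s(u-x)$ lies in $Y$, so

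$$-\gamma\eta\ge H(q)\ge\langle g,q-y'\rangle=s\langle g,u-v\rangle.$$

In case (b), the point $q=x+\theta(u-x)$ has $F(q)\le a$, so

$$-\gamma\eta>F(q)-F(y)\ge\theta\langle g,u-v\rangle.$$

If $g=0$, this shows that no such $u$ exists.

In both cases $\|g\|\le L$, and (3.1) follows. ∎

All returned points are feasible, so Assumption 1.1 supplies the hypothesis of Lemma 4.2. This proves the first main result.

**Theorem 4.4.** Under Assumptions 1.1 and 1.2, Algorithm A halts at a $\gamma$-stationary point of $X$ after

$$O\Big(1+\min\Big\{\frac{\Delta}{\gamma\eta},\ \Big(\frac{L\Delta}{\gamma^2\eta}\Big)^{2/3}\Big\}\Big)$$

steps. Apart from function values, each step uses at most one restricted line search, and either one subgradient or one shortest vector at a feasible point.

**Remark 4.1.** The set $S(y)$ need not be formed. Suppose that at feasible points one can obtain a subgradient of $F$, and a subgradient of $H$ attaining a given directional derivative. Wolfe's device [17] then replaces a descent from $y$, as follows.

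Start with $p\in\partial F(y)$. If $\|p\|\le\gamma$, halt. Otherwise put $d=-p/\|p\|$, and let $z=y+sd$ with $s\le\eta$ as large as feasibility allows. If $s=\eta$ and $\Theta(z,F(y))\le-\gamma\eta/2$, return $z$.

In the remaining cases we obtain a vector $g$ with $\langle g,d\rangle\ge-\gamma/2$. If $s<\eta$, take $g\in\partial H(z)$ attaining $H'(z,d)\ge0$. If $s=\eta$, take a subgradient at $z$ of whichever of $F,H$ failed the test. By (2.1), $g\in S(y)$. Replace $p$ by the shortest vector of $[p,g]$ and repeat.

Since $\langle g,p\rangle\le\|p\|^2/2$, each round lowers $\|p\|^2$ by at least $\|p\|^4/(16L^2)$. There are thus $O(L^2/\gamma^2)$ rounds. Running Algorithm A with $\gamma/2$ in place of $\gamma$, except in the halting test, multiplies the bound of Theorem 4.4 by $O(L^2/\gamma^2)$. It then uses only single subgradients at feasible points.

**Corollary 4.5.** Run Algorithm A repeatedly, each time from the previous output, with tolerances $\gamma_k\to0$ and radii $\eta\ge\eta_k\to0$. The outputs are feasible, and their objective values do not increase. Every cluster point $x_*$ is stationary in the sense of [4], for all nonnegative values of the three parameters used there. If $H$ is negative somewhere, then $x_*$ solves (P).

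*Proof.* The same $\Delta$ and $\delta$ serve for all runs. Passing to the limit in Theorem 2.1 gives $\Theta(z,F(x_*))\ge0$ for all $z$, with equality at $x_*$. Hence $0\in\bar S(x_*,0,0,0)$, and this set is contained in each of the sets of [4] at $x_*$.

Suppose $H(w)<0$ and some feasible $z$ has $F(z)<F(x_*)$. Then $\Theta(\cdot,F(x_*))$ is negative at points of $(z,w]$ near $z$, a contradiction. ∎

The extra factor $(L/\gamma)^{2/3}$ in Theorem 4.4 arises because the margin of feasibility is measured by $H$. We now measure it by distance. The next theorem counts probes only, and its local subproblems may be harder to solve than a shortest vector problem.

**Theorem 4.6.** Under Assumptions 1.1 and 1.2, a deterministic feasible direction method finds a $\gamma$-stationary point of $X$ with

$$O\big(M^{2/3}+(L/\gamma)^{2/3}\log(2L/\gamma)\big)$$

probes. This is $O(M^{2/3})$ when $\Delta\ge L\eta\log^{3/2}(2L/\gamma)$.

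*Proof.* Put $\Theta_0=\Theta(\cdot,F(x_0))$. Then $X=\{\Theta_0\le0\}$, and $\Theta_0$ is $L$-Lipschitz on $X+\eta B$. Descend from $x_0$. Unless this halts, it gives a point with $\Theta_0\le-\gamma\eta$. The ball of radius $\gamma\eta/L$ about that point lies in $X$.

Let $D$ be the signed distance to the boundary of $X$, negative inside. It is convex, since

$$D(u)=\sup_{\|\nu\|=1}\Big(\langle\nu,u\rangle-\sup_{w\in X}\langle\nu,w\rangle\Big).$$

For $0<\tau\le\eta/4$, put

$$D_\tau=\max\{D,-2\tau\},\qquad Y_\tau=\{D\le-\tau\}=\{x:N(x,\tau)\subset X\}.$$

If $y\in X$, the values of $D_\tau$ on $N(y,\tau)$ are determined by $X\cap N(y,3\tau)$. They are therefore known after a probe through $y$.

We use the scheme with $Y=Y_\tau$, $r=\beta=\tau$, and either $f=LD_\tau$ or $f=F$. Each of the following steps takes $O(1)$ probes.

*Trial steps.* Let $u$ denote any point of $Y_\tau$ with $f(u)\le t$.

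If $y\notin X$, let $y'=x+s(v-x)$, with $0<s<\theta$, be the point where $[x,y]$ leaves $X$. Return a unit outward normal $\nu$ to $X$ at $y'$. The point $q=x+s(u-x)$ lies in $Y_\tau$, so $\langle\nu,q+\tau\nu-y'\rangle\le0$. This says $s\langle\nu,u-v\rangle\le-\tau$, which gives (3.1).

If $y\in X$, let $z$ minimize the convex function $\varphi=\max\{f-a,\,D_\tau+\tau\}$ on $N(y,\tau)$. If $\varphi(z)\le0$, return $z$ as a serious step.

Otherwise, note that $q=x+\theta(u-x)$ has $\varphi(q)\le0<\varphi(z)$. The segment $(z,q]$ therefore misses $N(y,\tau)$. Thus $\|y-z\|=\tau$ and $\langle y-z,q-z\rangle\le0$. For $\nu=(y-z)/\tau$ this gives

$$\theta\langle\nu,u-v\rangle=\langle\nu,q-y\rangle\le-\tau,$$

so we return $\nu$. If $z$ is interior to the ball, the argument shows that no $u$ exists, and any unit vector may be returned.

*Plain steps.* Halt if $x$ is $\gamma$-stationary. Otherwise take $z=x+\tau d(x)$, and let $b=-D_\tau(x)\in[\tau,2\tau]$. Apply Theorem 2.2 to every $w\in N(x,b)$. This gives $F(z)\le F(x)-\gamma\tau$, and $\Theta_0\le-\gamma\tau$ on $N(z,b)$.

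Hence $N(z,b+\gamma\tau/L)\subset X$. It follows that $z\in Y_\tau$. It also follows that either $z\in Y_{2\tau}$ or $LD_\tau(z)\le LD_\tau(x)-\gamma\tau$.

*Widening the margin.* Start with the largest $\tau$ of the form $2^{-j}\eta/4$, $j\ge0$, that is at most $\gamma\eta/L$. While $\tau<\eta/4$, run the scheme from the current point with $f=LD_\tau$ and with $L\tau$ in place of $\Delta$. End this run as soon as a point of $Y_{2\tau}$ is at hand, and then double $\tau$.

On $Y_\tau$ the function $f$ varies by at most $L\tau$. By Lemma 4.2, each run reaches $Y_{2\tau}$ or a $\gamma$-stationary point in $O((L/\gamma)^{2/3})$ steps. There are $O(\log(2L/\gamma))$ runs.

*The final run.* With $\tau=\eta/4$, run the scheme with $f=F$. By Lemma 4.2, it halts at a $\gamma$-stationary point of $X$ after $O(1+M^{2/3})$ steps. ∎

## 5. A Slowly Convergent Example

The example below has a linear objective, one continuously differentiable constraint, a compact feasible set and a strictly feasible starting point. It thus meets all the hypotheses that [4] places on the problem.

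It uses the staggered hidden hyperplanes of Nemirovski and Yudin [14], randomized as in [18] and [2]. Here they define the feasible set. Its corners are rounded so that they create no stationary points along the way.

**Theorem 5.1.** Let $L,\Delta,\eta>0$ and $0<\gamma\le L/30$, and suppose $T=\lfloor M^{2/3}/400\rfloor\ge1$. There is a dimension $n$, polynomial in $M$, with the following property. For every randomized feasible direction method using fewer than $T$ probes, there is a problem (P) in $\mathbb R^n$ on which its output is $\gamma$-stationary with probability at most $1/3$. This problem has $m=\ell=K=1$, satisfies Assumption 1.1 at $x_0=0$, and has all subgradients bounded by $L$ on $\mathbb R^n$.

*Proof.* Put

$$\rho=\frac{\Delta}{90\gamma},\qquad b=\frac{\rho}{4T^{3/2}}.$$

Since $T^{3/2}\le M/8000$, we have $b\ge22\eta$ and $\rho\ge88\eta$.

Split $\mathbb R^n$ orthogonally into the span of a unit vector $e$ and $T$ blocks, each of dimension $n'=\lceil54T^2\rho^2/\eta^2\rceil$. Choose $u_1,\dots,u_T$ independently, with $u_t$ uniform on the unit sphere of block $t$. For $1\le k\le T$, define

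$$P_k=\{x\in N(0,2\rho):\langle T^{-1/2}e-u_t,x\rangle\le tb\ \text{ for }t=1,\dots,k\},$$

$$H_k(x)=L\big(\psi(\mathrm{dist}(x,P_k))-6\eta\big).$$

Here $\psi(s)=(s^2+\eta^2)/(2\eta)$ for $0\le s\le\eta$, and $\psi(s)=s$ for $s\ge\eta$. Each $H_k$ is convex, continuously differentiable and $L$-Lipschitz. Its feasible set is $C_k=P_k+6\eta B\subset N(0,3\rho)$.

The problem has $H=H_T$ and $F(x)=-30\gamma\langle e,x\rangle$. Then $H(0)<0$, and $F\ge-\Delta$ on $C$.

*No feasible $x$ with $\langle e,x\rangle\le\rho/2$ is $\gamma$-stationary.* If $\mathrm{dist}(x,P_T)<4\eta$, then $H(x)<-2L\eta$ and $S(x)=\{-30\gamma e\}$.

Suppose instead that $\mathrm{dist}(x,P_T)\ge4\eta$. Let $\pi$ be the projection on $P_T$. For $y\in N(x,\eta)$, let $\nu_y$ be the unit vector along $y-\pi(y)$, so that $\nabla H(y)=L\nu_y$. The map $y\mapsto y-\pi(y)$ is 1-Lipschitz. Hence $\|y-\pi(y)\|\ge3\eta$ and $\langle\nu_y,\nu_x\rangle\ge\sqrt{15}/4>4/5$.

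The point $\bar x=\rho e+\rho T^{-1/2}\sum_tu_t$ has norm $\sqrt2\rho$ and lies in $P_T$. Therefore

$$\langle\nu_y,\bar x-x\rangle\le\langle\nu_y,\pi(y)-x\rangle\le-3\eta+\eta<0.$$

Put $w=(\bar x-x)/\rho-\nu_x/4$. Then

$$\|w\|\le5,\qquad\langle-30\gamma e,w\rangle\le-7.5\gamma,\qquad\langle L\nu_y,w\rangle\le-L/5\le-6\gamma.$$

So every element of $S(x)$ has norm at least $6\gamma/5$, as claimed.

*Each probe uncovers at most one hyperplane.* Fix the random choices of the method, and assume that it makes exactly $T-1$ probes. Consider a fictitious run in which the $k$-th probe, along $\Lambda_k$, is answered using $H_k$ in place of $H$. Let $\Lambda_T$ be the line through its output parallel to $e$.

For each $k$, the line $\Lambda_k$ depends only on $u_1,\dots,u_{k-1}$. Let $E$ be the event that

$$|\langle u_t,x\rangle|\le\eta\qquad\text{for all }1\le k\le t\le T\text{ and all }x\in\Lambda_k\cap N(0,3\rho).$$

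It is enough to check the endpoints of these segments, which gives at most $2T^2$ conditions. By Chebyshev's inequality, each fails with probability at most $9\rho^2/(n'\eta^2)$. Hence $E$ has probability at least $2/3$.

Assume $E$. Let $x\in\Lambda_k\cap C_k$ and $y\in N(x,2\eta)$, and let $p$ be the projection of $y$ on $P_k$. Then $\|p-x\|\le10\eta$, so $|\langle u_t,p\rangle|\le11\eta$ for $t\ge k$. For $t>k$,

$$\langle T^{-1/2}e-u_t,p\rangle\le\langle T^{-1/2}e-u_k,p\rangle+22\eta\le tb.$$

Thus $p\in P_T$, and $H_k(y)=H(y)$. Since $C\subset C_k$, we also get $\Lambda_k\cap C_k=\Lambda_k\cap C$. All the fictitious answers are therefore correct, and the true run has the same output.

If this output $x$ is feasible, then $\|x-\pi(x)\|\le6\eta$ and $|\langle u_T,\pi(x)\rangle|\le7\eta$. The last inequality defining $P_T$ gives

$$\langle e,x\rangle\le\sqrt T\,(Tb+7\eta)+6\eta\le\rho/4+\sqrt T\,b\le\rho/2.$$

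So on $E$ the output is not $\gamma$-stationary. Averaging over the method's random choices, and then fixing the $u_t$, proves the theorem. ∎

**Remark 5.1.** The set used in [4], with $\varepsilon=\mu=2L\eta$, is contained in $S(x)$. The lower bound therefore holds for that stationarity measure as well.

## 6. Infeasible Trial Points

The objective in Theorem 5.1 is known in advance, so the whole difficulty comes from not seeing the constraint away from $C$. We now remove that restriction. An *evaluation* returns $F$, $H$ and one subgradient of each, at an arbitrary point. The output must still be exactly feasible, and no constraint qualification is assumed.

We use the classical bound for the projected subgradient method [14]. For an $L$-Lipschitz convex function on a ball of radius $r$, it finds a point of the ball whose value is within $\xi$ of the minimum, using $O(1+L^2r^2/\xi^2)$ evaluations.

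**Theorem 6.1.** Let Assumption 1.1 hold, and let $\delta$ bound the subgradients of all $f_{ij}$ and $h_i$ on $N(x_0,4\Delta/\gamma+4\eta)$. Put $J=\lceil\log_2(2M+2)\rceil$. A deterministic algorithm finds a $\gamma$-stationary point of $X$ with

$$O\big((L/\gamma)^2J^3(J+\log(L/\gamma))\big)$$

evaluations.

*Proof.* Put $c=\gamma\eta$. By Theorem 2.2 with $w=x$ and $s=\eta$, a point $x\in X$ is $\gamma$-stationary if

$$\Theta(\cdot,F(x))\ge-c\quad\text{on }N(x,\eta).\tag{6.1}$$

That theorem uses the subgradient bound only on $N(x,\eta)$.

Let $r_k=2^k\eta$ and $b_k=\gamma r_k(1-k/(2J))$. For $k=J,J-1,\dots,0$, we construct a pair $(w,t)$ such that

(i) $\|w-x_0\|\le r_J-r_k$ and $F(x_0)-\Delta\le t\le F(x_0)$;

(ii) $\Theta(\cdot,t)\ge-c$ on $N(w,r_k)$;

(iii) $\Theta(w,t)\le b_k-c$.

All points used lie in $N(x_0,r_J)$, where the subgradient bound holds.

For $k=J$, take $(w,t)=(x_0,F(x_0)-\Delta)$. Then $\Theta(\cdot,t)\ge0$ everywhere, and $\Theta(w,t)=\Delta\le b_J-c$.

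For $k=0$, we have $b_0=c$. Then (iii) says that $w\in C$ and $F(w)\le t\le F(x_0)$, and (ii) gives (6.1) at $w$. It remains to pass from $k\ge1$ to $k-1$.

Put $\xi=\gamma r_k/(4J)$, and for $\lambda\in[0,1]$ put

$$(w_\lambda,t_\lambda)=(1-\lambda)(w,t)+\lambda\,(x_0,F(x_0)).$$

The function $\Theta$ is jointly convex, $\Theta(x_0,F(x_0))=0$, and $b_k\ge c$. Hence every such pair satisfies (i) and (iii).

To *test* $\lambda$, compute a point $y_\lambda\in N(w_\lambda,r_k)$ that minimizes $\Theta(\cdot,t_\lambda)$ on this ball to within $\xi$. Call $\lambda$ *low* if $\Theta(y_\lambda,t_\lambda)<\xi-c$. If $\lambda$ is not low, then $(w_\lambda,t_\lambda)$ satisfies (ii).

Test $\lambda=1$. If it is not low, then $x_0$ satisfies (6.1) and we stop. Otherwise bisect $[0,1]$, maintaining a left endpoint $\lambda$ that satisfies (ii) and a right endpoint $\lambda'$ that is low. Stop bisecting when $(\lambda'-\lambda)(Lr_J+\Delta)\le\xi$.

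Let $q=y_{\lambda'}-w_{\lambda'}$, so that $\|q\|\le r_k$. The Lipschitz bound gives $\Theta(w_\lambda+q,t_\lambda)\le2\xi-c$. Take as the new pair

$$(w_\lambda+q/2,\ t_\lambda).$$

It satisfies (i) for $k-1$. It satisfies (ii) because $N(w_\lambda+q/2,r_{k-1})\subset N(w_\lambda,r_k)$. By convexity,

$$\Theta(w_\lambda+q/2,t_\lambda)\le\tfrac12(b_k+2\xi)-c=b_{k-1}-c,$$

which is (iii).

There are $J$ stages. Each has $O(J+\log(L/\gamma))$ tests, and each test costs $O(J^2L^2/\gamma^2)$ evaluations. ∎

**Remark 6.1.** Theorem 6.1 applies to the problems of Theorem 5.1. Fix $L$, $\Delta$ and $\gamma\le L/30$, and let $\eta\to0$. A $\gamma$-stationary point of those problems is then found with $O(\log^4(1/\eta))$ unrestricted evaluations, while every feasible direction method needs order $\eta^{-2/3}$ probes. Algorithm A attains the latter order. The constants in this remark depend on $L$, $\Delta$ and $\gamma$.
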